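\documentclass[runningheads, envcountsame, a4paper]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\outputs}{\mathsf{outputs}}
\newcommand{\rim}{\mathsf{rim}}
\newcommand{\bag}{\mathsf{bag}}
\newcommand{\inc}{\mathsf{inc}}

\begin{document}

\title{Sorting Networks: the Cost of the End Game on Window-Closed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of the End Game}
\institute{}
\maketitle

\begin{abstract}
  We determine, up to constant factors, the optimal size and depth of a
  comparator network sorting any given \emph{window-closed} set of binary
  sequences, that is, a set closed under overwriting a prefix with $0$s and a
  suffix with $1$s. Let $e(t)$ be the largest number of values that have to move
  from the first $t$ channels to the others, and $\Delta$ the largest distance
  between two unsorted values. The optimal size is $\Theta(\sum_t\log(1+e(t)))$,
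  the optimal depth is $\Theta(\log(1+\Delta))$, and one network attains both.
  This covers sorting under every partial order, and every class of permutations
  closed under shrinking the set of inversions. For the outputs of an arbitrary
  network prefix, the construction and the lower bound on depth remain valid.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Recent optimality proofs for sorting
networks~\cite{BZ14,EndGame,BackAgain,Harder} fix a prefix and ask how cheaply
its outputs can be sorted. Codish, Cruz-Filipe and
Schneider-Kamp~\cite{EndGame} approached this question from the back of the
network. They showed that a non-redundant comparator joins channels at distance
$1$ in the last layer, and at distance at most $3$ in the layer before. Their
explanation is that unsorted values must draw together as the end approaches.

In this work we ask for a quantitative form of this principle, and for its
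converse: does the disorder that remains determine the work that remains?
For decision trees the corresponding question is well understood. Sorting inputs
known to satisfy a partial order takes a number of comparisons proportional to
the logarithm of its number of linear extensions~\cite{Fredman,KahnSaks}.
Networks behave differently, and to our knowledge tight bounds were available only
for particular sets of inputs. Sorting from scratch takes $\Theta(n\log n)$
comparators~\cite{AKS}. Merging lists of lengths $m\leq n$ takes
$\Theta(n\log(1+m))$, by work of Batcher~\cite{Batcher}, Floyd
(see~\cite{Knuth}) and Yao and Yao~\cite{YaoYao}; the leading constant is due to
Miltersen, Paterson and Tarui~\cite{MPT}. Correction
networks~\cite{KKP,SchimmlerStarke,Stachowiak} treat sorted sequences in which a
few entries have been changed.

We show that these are instances of one formula. Given a set $X$ of binary
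sequences, let $e_X(t)$ be the largest number of values that have to cross from
the first $t$ channels to the others, and let $\Delta(X)$ be the largest
distance between two unsorted values. Call $X$ \emph{window-closed} if it is
closed under overwriting a prefix with $0$s and a suffix with $1$s. Our main
result, Theorem~\ref{thm:main}, is that for every window-closed $X$ the optimal
size and depth of a network sorting $X$ are
\[
  \Theta\Bigl(\sum_t\log\bigl(1+e_X(t)\bigr)\Bigr)
  \qquad\text{and}\qquad
  \Theta\bigl(\log(1+\Delta(X))\bigr),
\]
and that one network attains both. For a partial order, the size becomes
$\Theta(\sum_i\log(1+\inc(i)))$, where $\inc(i)$ counts the elements
incomparable with $i$. This settles sorting under partial information for
networks, up to constant factors.

The upper bounds hold for every $X$, and the lower bound on depth also holds for
the outputs of every prefix. The lower bound on size is proved only for
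window-closed sets. The constants are absolute but large, so we obtain no new
values for small networks.

Two of our tools are classical. Collecting misplaced values on a few channels is
the idea behind correction networks. Counting disjoint paths under many shifts
is the method of Pippenger and Valiant~\cite{PV}, and related arguments give the
bounds for merging. The new difficulty is that $e_X$ may vary arbitrarily in
magnitude, and that its values at different places are attained by different,
incompatible inputs. A network might therefore use the same comparators for many
tasks. Most of Section~\ref{sec:lower} is devoted to showing that such sharing
saves at most a constant factor.

\section{Preliminaries on Partially Sorted Inputs}
\label{sec:prelim}
A \emph{comparator network} on channels $1,\ldots,n$ is a sequence of comparators
$(i,j)$ with $i<j$. Each puts the smaller of its two values on channel $i$ and
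the larger on channel $j$. The \emph{size} is the number of comparators, and the
\emph{depth} is the number of layers, where the comparators in a layer use
disjoint channels. We write $C(x)$ for the output of $C$ on $x$, and
$\outputs(C)=\{C(x)\mid x\in\{0,1\}^n\}$. The \emph{run} of $C$ on $x$ is the
sequence of all intermediate states. For nonempty $X\subseteq\{0,1\}^n$, let
$s(X)$ and $d(X)$ be the least size and the least depth of a network that sorts
every member of $X$. Such networks are called partial sorting networks
in~\cite{Harder}.

Sequences are read from left to right, so ``left'' means ``of smaller index''.
We identify a binary sequence with the set of its channels holding a $1$.
Intervals such as $[a,b]$ and $(a,b]$ are sets of channels unless stated
otherwise. Logarithms have base $2$, and all implied constants are absolute.
The following facts are standard~\cite{Knuth}.

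\begin{lemma}
  \label{lem:basic}
  Comparators preserve the number of $1$s and move $1$s only to the right. In
  particular, they leave leading $0$s and trailing $1$s in place.
  If $x\subseteq y$, then $C(x)\subseteq C(y)$.
\end{lemma}

Let $i\in V\subseteq[1,n]$. By Lemma~\ref{lem:basic}, the runs on $V$ and on
$V\setminus\{i\}$ differ in exactly one channel at each moment. We call this
moving channel the \emph{track} of $i$ under $V$. The track \emph{passes} a
comparator if it is on one of its two channels when the comparator is applied.
If both inputs get sorted, the track ends on channel $n-|V|+1$.

\begin{lemma}
  \label{lem:kraft}
  In a fixed network, the tracks that start on a given channel and pass at most
  $w$ comparators end on at most $2^w$ different channels.
\end{lemma}
\begin{proof}
  The possible routes from that channel form a binary tree that branches at each
  comparator. Such a tree has at most $2^w$ leaves of depth at most $w$.\qed
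\end{proof}

We now define our measures of disorder. The \emph{cut} $t$, for $0\leq t\leq n$,
separates $[1,t]$ from $(t,n]$.

\begin{definition}
  For $x\in\{0,1\}^n$, let $e_x(t)$ be the smaller of the number of $1$s in
  $[1,t]$ and the number of $0$s in $(t,n]$. The \emph{profile} of $X$ is
  $e_X(t)=\max_{x\in X}e_x(t)$, and
  \[ H(X)=\sum_{t=1}^{n-1}\log\bigl(1+e_X(t)\bigr). \]
  An \emph{inversion} of a sequence $x$ is a pair $i<j$ with $x_i>x_j$. We write
  $\Delta(X)$ for the largest $j-i$ over all inversions of members of $X$, or $0$
  if there is none.
\end{definition}

Note that $e_X(0)=e_X(n)=0$ and $|e_X(t+1)-e_X(t)|\leq1$, and that applying a
comparator to $x$ never increases $e_x(t)$.

\begin{definition}
  For $1\leq p\leq r+1\leq n+1$, the \emph{window} $x[p,r]$ is the sequence
  $0^{p-1}x_p\cdots x_r1^{n-r}$. A nonempty set $X$ is \emph{window-closed} if it
  contains all windows of its members.
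\end{definition}

The name comes from the SAT encodings of~\cite{BZ14}, which exploit inputs with
many leading $0$s and trailing $1$s.

\begin{example}
  Let $X$ consist of all sequences made of a sorted list of length $m\leq n/2$
  followed by a sorted list of length $n-m$. This set is window-closed, with
  $e_X(t)=\min(t,m,n-t)$, so $H(X)=\Theta(n\log(1+m))$.
  The set $\{1^{n/2}0^{n/2}\}$ has $H=\Theta(n\log n)$ but is sorted by a single
  layer, so lower bounds do need a hypothesis on $X$.
\end{example}

Finally, we use the theorem of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS}: any
$m$ channels can be sorted by a network of depth $O(\log m)$, and hence of size
$O(m\log m)$.

\section{Building an Ending}
\label{sec:upper}
In this section we construct a network for an arbitrary set $X$. It is convenient
to begin with permutations of $[1,n]$. Fix a function
$e:\{0,\ldots,n\}\to\mathbb N$ with $e(0)=e(n)=0$ and $|e(t+1)-e(t)|\leq1$.
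A permutation is \emph{$e$-bounded} if, for every $t$, at most $e(t)$ values
larger than $t$ lie on $[1,t]$. Equivalently, at most $e(t)$ values not exceeding
$t$ lie on $(t,n]$. Comparators preserve this property.

The \emph{rim} of an interval $I=(a,b]$ is
\[ \rim(I)=\{i\in I\mid i\leq a+e(a)\text{ or }i>b-e(b)\}. \]
Both $t+e(t)$ and $t-e(t)$ are nondecreasing, so
\begin{equation}
  \label{eq:rim}
  \rim(I)\cap J\subseteq\rim(J)\qquad\text{for every interval }J\subseteq I.
\end{equation}
A \emph{dissection} is a tree of intervals with root $[1,n]$, whose leaves are
single channels, and in which every other node is partitioned by its two or more
children. For an internal node $I$, let $\bag(I)$ be the union of the rims of its
children. By~\eqref{eq:rim}, it contains $\rim(I)$.

\begin{lemma}
  \label{lem:sweep}
  Given a dissection, sort all its bags from the leaves up to the root, and then
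  again from the root down to the leaves. This sorts every $e$-bounded
  permutation.
\end{lemma}
\begin{proof}
  A value $v$ lying on a channel of $I$ is \emph{foreign} to $I$ if $v\notin I$.
  Call $I$ \emph{prepared} if all its foreign values lie on $\rim(I)$.
  A leaf $\{i\}$ is always prepared, since a foreign value on it forces
  $e(i-1)\geq1$ or $e(i)\geq1$. By~\eqref{eq:rim}, sorting $\bag(I)$ changes a
  proper descendant of $I$ only on its rim. Prepared descendants therefore stay
  prepared.

  Suppose that the children of $I=(a,b]$ are prepared. Then every value foreign
  to $I$ lies in $\bag(I)$. At most $e(a)$ of these values are $\leq a$. They are
  the smallest in the bag, which contains the first $\min(e(a),|I|)$ channels of
  $I$, so sorting the bag moves them to $\rim(I)$. The same holds for the values
  $>b$. Hence all nodes are prepared after the upward pass.

  The root has no foreign values. Suppose that $I$ has none when the downward
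  pass reaches it. Every value on $I\setminus\bag(I)$ belongs to the child in
  which it lies. So, for each child $J$, exactly $|\bag(I)\cap J|$ of the values
  in the bag belong to $J$, and sorting the bag puts them there. The children
  then have no foreign values. By induction, in the end no leaf has one.\qed
\end{proof}

It remains to choose the dissection. We cut where $e$ is small, and we cut into
more pieces when $e$ is larger.

\begin{lemma}
  \label{lem:dissect}
  The $e$-bounded permutations are sorted by a network of depth $O(\log n)$ and
  size $O(\sum_t\log(1+e(t)))$.
\end{lemma}
\begin{proof}
  No value crosses a cut with $e(t)=0$, so the pieces between such cuts can be
  treated in parallel. We may thus assume $e(t)\geq1$ for $0<t<n$.
  Put $k_h=2^{2^h}$. The \emph{grade} of a cut $t$ is the least $h\geq0$ with
  $e(t)\leq k_h$. If $0<t<n$ has grade $h$, then
  \begin{equation}
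    \label{eq:grade}
    2^h\leq2\log(1+e(t)).
  \end{equation}
  The grade of an interval $(a,b]$ of length $\ell\geq2$ is the least grade of its
  \emph{inner} cuts $a<t<b$.

  We split an interval of grade $h$ as follows, writing $k=k_h$. For each of the
  real points $a+m\ell/k$ with $0<m<k$, we cut at the nearest inner cut of grade
  $h$ weakly to its left, and at the nearest weakly to its right, when these exist.
  This selects between $1$ and $2k-2$ cuts. A child longer than $\ell/k$ has one
  of the points strictly between its end cuts, and so has no inner cut of grade $h$.
  Thus every child is a leaf, or has a higher grade, or has length at most
  $\ell/k$.

  Grades do not decrease down the tree, so both end cuts of each child have grade at
  most $h$. The bag therefore has at most $\min(\ell,4k^2)$ channels. It can be
  sorted in depth $O(2^h)$, with $O(2^h)$ comparators per channel.

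  To bound the depth, follow a path from the root. Every node of grade $h$ on it,
  except the last, reduces the length by a factor of at least $k_h$. The numbers
  $2^h=\log k_h$ of these nodes add up to at most $\log n$. The last nodes of the
  various grades contribute a geometric sum, which is $O(\log n)$
  by~\eqref{eq:grade}.

  To bound the size, let $T_h$ be the number of cuts $0<t<n$ of grade at least
  $h$. For each $m\geq0$, the nodes of grade $h$ with
  $k_h^m\leq\ell<k_h^{m+1}$ are pairwise disjoint. Their total length is at most
  $2T_h$, so their bags have at most $2T_h\min(1,4k_h^{2-m})$ channels in all.
  The sum over $m$ is $O(T_h)$. Hence the size is $O(\sum_h2^hT_h)$, and
  $\sum_h2^hT_h\leq4\sum_t\log(1+e(t))$ by~\eqref{eq:grade}.\qed
\end{proof}

\begin{theorem}
  \label{thm:upper}
  Every nonempty $X\subseteq\{0,1\}^n$ is sorted by a network of size $O(H(X))$
  and depth $O(\log(1+\Delta(X)))$.
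\end{theorem}
\begin{proof}
  Given a binary sequence $x$, number its $0$s from left to right and then its
  $1$s from left to right. The resulting permutation $\pi_x$ has exactly $e_x(t)$
  values larger than $t$ on $[1,t]$, and a network that sorts $\pi_x$ sorts $x$.
  So the network of Lemma~\ref{lem:dissect} sorts every $x$ with $e_x\leq e$.

  Let $\Delta=\Delta(X)$; if $\Delta=0$, the empty network suffices. Partition the
  channels at the cuts that are even multiples of $\Delta$, and apply
  Lemma~\ref{lem:dissect} to each piece $(a,b]$ with
  $e(t)=\min(e_X(t),t-a,b-t)$. Then do the same with the odd multiples of
  $\Delta$. The size and depth are as claimed.

  For unsorted $x\in X$, the interval from the first $1$ to the last $0$ has at
  most $\Delta$ inner cuts, so it lies within a piece of one of the two
  partitions. Neither this interval nor $e_x$ grows during the run. Therefore $x$
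  is sorted once that piece has been processed.\qed
\end{proof}

The large constants of~\cite{AKS} enter only through the bags. Sorting the bags
with Batcher's networks instead gives size $O(\sum_t\log^2(1+e_X(t)))$.

\section{What Every Ending Must Pay}
\label{sec:lower}

\subsection{Depth}
The bound on depth is a fan-out argument of a familiar kind
(compare~\cite{KLMPSS}). For prefixes, we combine it with the connectivity
argument that~\cite{EndGame} applies to the last layer.

\begin{lemma}
  \label{lem:depth}
  Suppose that $X$ is window-closed, or that $X=\outputs(P)$ for some network
  $P$. If $\Delta(X)\geq1$, then $d(X)\geq\log(\Delta(X)+3)-1$.
\end{lemma}
\begin{proof}
  Let $C$ sort $X$ in depth $d$, and take $x\in X$ with $x_i=1$, $x_j=0$ and
  $j-i=\Delta(X)$. We count the channels on which tracks of $C$ starting at $i$
  can end, and likewise for $j$. By Lemma~\ref{lem:kraft}, it suffices to show that
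  the two counts add up to at least $j-i+3$.

  Let $X$ be window-closed, and let $x$ have $u$ ones and $z$ zeros in $[i,j]$.
  The tracks of $i$ under $x[i,r]$, for $i\leq r\leq j$, have $z+1$ different
  ends. The tracks of $j$ under $x[p,j-1]$, for $i\leq p\leq j$, have $u+1$.
  Since $u+z=j-i+1$, the claim follows.

  Now let $X=\outputs(P)$, and let $x$ have $z$ zeros in total. Fix $r$ with
  $i\leq r\leq z+1$. On the sorted input with $r$ zeros, $P$ outputs $0$ on
  channel $i$. By monotonicity, it outputs $1$ there on some input with $r-1$
  zeros. The inputs with $r-1$ or $r$ zeros are connected under changes of one
  bit, so two neighbouring ones give outputs that differ exactly on channel $i$.
  This yields a track of $C$ from $i$ to $r$. Hence tracks from $i$ have at least
  $z-i+2$ ends. Dually, tracks from $j$ have at least $j-z+1$.\qed
\end{proof}

\subsection{Locating the Work}
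For the rest of this section, $X$ is window-closed and $C$ is a network of size
$s$ that sorts $X$. Our goal is $H(X)=O(s)$. Small values of the profile are easy
to account for.

\begin{lemma}
  \label{lem:base}
  At most $2s$ cuts $t$ satisfy $e_X(t)\geq1$.
\end{lemma}
\begin{proof}
  Take $x\in X$ with $x_p=1$ and $x_r=0$, where $p\leq t<r$. If $x_t=0$, then
  sorting $x[p,t]$ changes channel $t$. If $x_t=1$, then sorting $x[t,r]$ does.
  In both cases some comparator uses channel $t$.\qed
\end{proof}

We group the larger values into \emph{levels} $h\geq0$, with parameters
\[ w_h=10\cdot100^h,\qquad q_h=2^{w_h}, \]
and omit the subscript when the level is clear. A channel is \emph{$h$-heavy} if
it lies in an interval $N$ of length $q^6$ such that some $x\in X$ has at least
$q^6/2$ zeros in $N$ and at least $q^6$ ones to the left of $N$. We will charge
about $w_h$ comparators to each $h$-heavy channel.

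To keep the charges apart, we work inside nested families of intervals, obtained
from the one-third trick of harmonic analysis. For $\alpha\in\{0,\frac13\}$,
consider the real intervals
\[ 2^k\bigl([0,1)+u+(-1)^k\alpha\bigr),\qquad k\geq0,\ u\in\mathbb Z. \]
Their nonempty intersections with the set of channels are the \emph{cells} of
\emph{grid} $\alpha$. Two cells of one grid are nested or disjoint, because every
endpoint at scale $k+1$ is also an endpoint at scale $k$.

A grid \emph{fits} an interval $I$ if it has a cell $W\supseteq I$ with
$|W|\leq6|I|$. One of the two grids always fits. Indeed, choose $k$ with
$3|I|\leq2^k<6|I|$. The endpoints of both grids at this scale are at least $|I|$
apart, so at most one grid splits $I$.

\begin{definition}
  A \emph{site} of level $h$ in a grid consists of two cells $W\subseteq W^+$, an
  interval $I\subseteq W$ and a set $A\subseteq W^+$ such that:
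  \begin{enumerate}
    \item[(i)] $|A|\leq q^6\leq|W|$ and $|I\setminus A|\geq|W|/18$;
    \item[(ii)] at least $q^4$ elements of $A$ lie to the left of $I$;
    \item[(iii)] $A\cup(\max I,n]\in X$.
  \end{enumerate}
  We call $W$ the cell of the site. Its \emph{leaks} are the comparators $(i,j)$
  of $C$ with $i\in W^+\setminus W$ and $j\in W$. The site is \emph{tight} if it
  has at most $|W|/200$ leaks.
\end{definition}

By erasing $1$s of $A$ from the left, we can shift the destinations of all the
$0$s of $I$ in $q^4$ ways. Tightness will force most of the resulting work to be
done inside $W$. The next lemma shows that tight sites are plentiful.

\begin{lemma}
  \label{lem:cover}
  All but at most $400s/q_h$ of the $h$-heavy channels lie in the cell of a tight
  site of level $h$, in one of the two grids.
\end{lemma}
\begin{proof}
  Take a heavy channel, with $N$ and $x$ as in the definition. For
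  $1\leq g\leq2q+2$, obtain $I_g$ by extending $N$ to the left until it has
  gained $gq^4$ ones of $x$. Since $(2q+2)q^4\leq q^6/2$, each $I_g$ has at most
  $q^6$ ones and at least $q^6/2$ zeros. In particular, at least a third of its
  entries are $0$s.

  One grid fits at least $q+1$ of the intervals $I_g$, and we assign the channel
  to that grid. For consecutive fitted indices $g<g'$, let $W$ and $W^+$ be the
  smallest cells containing $I_g$ and $I_{g'}$. Let $I=I_g$, and let $A$ be the
  set of $1$s of $x$ in $I_{g'}$. This is a site. We obtain a chain of $q$ sites
  whose cells contain the channel, in which $W^+$ of each site is the cell of the
  next. Call the channel \emph{bad} if none of these sites is tight.

  Fix a grid, and select generations of non-tight sites of level $h$ as follows.
  The first generation has one site for each maximal cell of a non-tight site.
  Generation $m+1$ is selected in the same way among those non-tight sites whose
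  $W^+$ lies in a cell of generation $m$. The cells of one generation are
  disjoint. Reading the chain of a bad channel from the outside in, its $m$-th
  cell lies in a cell of generation $m$. So each of the first $q$ generations
  covers all bad channels assigned to this grid.

  No comparator is a leak of two selected sites. Within a generation this holds
  because the cells are disjoint. A leak from a later generation has both its
  channels in one cell of each earlier generation, so it is not a leak there.
  If $b$ bad channels are assigned to the grid, we conclude that
  $qb/200\leq s$.\qed
\end{proof}

\subsection{Long Tracks in a Tight Site}
Sites of different levels may be nested, and their tracks must be kept apart. To
this end we let the tracks of an inner site be computed in a slightly perturbed
network. An \emph{injection} is an operation that sets one channel to $1$.
Let $D$ be obtained from $C$ by inserting at most $m$ injections. Then $D$ is
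monotone, and
\begin{equation}
  \label{eq:inject}
  C(V)\subseteq D(V),\qquad|D(V)\setminus C(V)|\leq m .
\end{equation}
Tracks in $D$ are defined as before, except that a track is \emph{lost} if an
injection hits its channel. Lemma~\ref{lem:kraft} still applies to the tracks
that are not lost.

For a site, a channel $p\in A$ to the left of $I$, and $i\in I\setminus A$, put
\[ V_{p,i}=(A\cap[p,n])\cup[i,n]. \]
Both $V_{p,i}$ and $V_{p,i}\setminus\{i\}$ are windows of the sequence
in~(iii), so they belong to $X$.

\begin{lemma}
  \label{lem:long}
  Consider a tight site of level $h$, and let $D$ be $C$ with at most $q$
  injections, all on channels of $W$. There is a $p$ such that the tracks in $D$
  of the channels $i\in I\setminus A$, each under $V_{p,i}$, satisfy the
  following.
  \begin{enumerate}
    \item[(a)] No two of them are ever on the same channel at the same moment.
    \item[(b)] All but at most $|W|/100$ of them are not lost, stay in $W$, and
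      pass more than $w$ comparators.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Write $Z=I\setminus A$, and first let $p$ be arbitrary. If $i<i'$, then
  $V_{p,i'}\subseteq V_{p,i}\setminus\{i\}$. So in the run on
  $V_{p,i}\setminus\{i\}$ the track of $i'$ is always on a $1$, while the track
  of $i$ is on a $0$. This proves~(a).

  In both runs defining the track of $i$, the channels to the left of $W^+$
  always hold $0$, and those to the right of $i$ always hold $1$. Hence a track
  can leave $W$ only through a leak. By~(a), at most $|W|/200$ tracks leave $W$,
  and at most $q$ are lost.

  Since $C$ sorts $X$, we have $C(V_{p,i})=[\tau_p(i),n]$, where
  $\tau_p(i)=i-|A\cap[p,i)|$, and $C(V_{p,i}\setminus\{i\})=(\tau_p(i),n]$.
  By~\eqref{eq:inject}, a track that is not lost ends on a channel
  $y\leq\tau_p(i)$. Call it \emph{accurate} if $y>\tau_p(i)-q^2$, and
  \emph{inaccurate} otherwise.

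  Suppose that the track of $i$ is inaccurate, and that $i$ is not among the
  first $q^2$ elements of $Z$. Let $i'$ be $i$ or one of its $q^2-1$ immediate
  predecessors in $Z$. The function $\tau_p$ grows by exactly $1$ from each
  element of $Z$ to the next, so $y<\tau_p(i')$. Moreover,
  $y\in D(V_{p,i})\subseteq D(V_{p,i'})$. Thus $y$ belongs to $q^2$ of the sets
  $D(V_{p,i'})\setminus C(V_{p,i'})$. There are $|Z|$ such sets, each with at
  most $q$ elements, and different tracks have different ends. So at most
  $q^2+|W|/q$ tracks are inaccurate.

  We now choose $p$. Call a track \emph{short} if it passes at most $w$
  comparators. For fixed $i$, the short tracks that are not lost end on at most
  $2^w=q$ channels. Different choices of $p$ give different values $\tau_p(i)$,
  so the track of $i$ is both short and accurate for at most $q^3$ choices.
  By~(ii) there are at least $q^4$ choices. For one of them, therefore, at most
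  $|W|/q$ tracks are short and accurate.

  For this $p$, the number of exceptions to~(b) is at most
  \[ \frac{|W|}{200}+q+q^2+\frac{2|W|}{q}\leq\frac{|W|}{100}, \]
  since $|W|\geq q^6$ and $q\geq1024$.\qed
\end{proof}

\subsection{Adding Up the Levels}

\begin{lemma}
  \label{lem:sum}
  Fix a grid, and let $U_h$ be the union of the cells of its tight sites of level
  $h$. Then $\sum_hw_h|U_h|\leq480s$.
\end{lemma}
\begin{proof}
  \emph{Choosing the sites.}
  The \emph{weight} of a site of level $h$ with cell $W$ is $w_h|W|$. For each
  cell of a tight site, keep one tight site of highest level. Discard it if its
  cell is properly contained in the cell of a tight site of equal or higher
  level. The remaining sites form a forest under inclusion of cells, in which
  levels strictly increase from parent to child. We refer to these sites by their
  cells. A channel of $\bigcup_hU_h$ lies in a remaining site whose level is the
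  largest $h$ for which it belongs to $U_h$. As the $w_h$ grow geometrically, the
  total weight is at least $\frac12\sum_hw_h|U_h|$.

  Call $W$ \emph{crowded} if its children cover more than $|W|/36$ channels. Its
  weight is then at most $36/100$ of the total weight of its children. So
  deleting all crowded sites preserves at least half of the weight. We are left
  with a forest $\mathcal F$ of weight at least $\frac14\sum_hw_h|U_h|$. In each
  of its sites, at least $|W|/18-|W|/36=|W|/36$ channels of $I\setminus A$ lie
  outside all smaller cells of $\mathcal F$. We call these channels \emph{free}.

  \emph{Choosing the injections.}
  For each $W\in\mathcal F$, of level $h$, we define a network $D_W$, which is
  $C$ with at most $q_h$ injections, all in $W$. For a root we take $D_W=C$.
  Let $W'$ be a child of $W$, and let $A$ be the set belonging to the site $W$.
  The \emph{background} of $W'$ is the run of $D_W$ on $A\cup(\max W',n]$.

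  In this run, a $1$ can enter $W'$ by being there at the start, by being created
  by an injection, or by arriving through a comparator from the left of $W'$. We
  obtain $D_{W'}$ from $C$ by inserting an injection at the channel and moment of
  each such entry. No $1$ ever leaves $W'$, since all channels to its right hold
  $1$. So the number of entries is the final number of $1$s in $W'$. This is at
  most $|A|+q_h\leq q_{h+1}$, as required.

  This definition has the following property.
  \begin{itemize}
    \item[$(*)$] Run $D_{W'}$ on any input containing $(\max W',n]$. Just before
      each comparator, this run has a $1$ on every channel of $W'$ on which the
      background of $W'$ has a $1$.
  \end{itemize}
  The proof is by induction along the network. A comparator inside $W'$ preserves
  the property by monotonicity. A comparator from $W'$ to its right changes
  neither run. A comparator from the left of $W'$, or an injection, cannot remove
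  a $1$ from $W'$, and any $1$ that it adds to the background is matched by an
  injection of $D_{W'}$.

  \emph{Counting.}
  Apply Lemma~\ref{lem:long} to each $W\in\mathcal F$ with the network $D_W$.
  Select the tracks that start on free channels and are not exceptions to~(b).
  For each $W$ there are at least $|W|/36-|W|/100\geq|W|/60$ of them.

  We claim that, just before each comparator, all selected tracks are on different
  channels. For two tracks of one site this is~(a). For sites with disjoint cells
  it holds because selected tracks stay in their cells. There remains the case of
  a track of $i$ in $W_0$ and a track of $i'$ in $W_m$, where
  $W_0\supset W_1\supset\cdots\supset W_m$ is a path in $\mathcal F$ and $m\geq1$.
  Since $i$ is free, $i\notin W_1$. If $i$ is to the left of $W_1$, then its
  track never reaches $W_1$, because it never moves to the right of $i$.

  If $i$ is to the right of $W_1$, then $V_{p,i}$ is contained in the input of
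  the background of $W_1$. So the track of $i$ is on a $1$ of that background.
  Suppose that it is on a channel of $W_m$. Applying~$(*)$ repeatedly, this
  channel holds a $1$ in the backgrounds of $W_2,\ldots,W_m$, and finally in the
  run of $D_{W_m}$ on $V_{p',i'}\setminus\{i'\}$, where $p'$ is the choice made
  for $W_m$. The track of $i'$ is on a $0$ of that run. This proves the claim.

  Hence each comparator is passed by at most two selected tracks. A selected
  track of level $h$ passes more than $w_h$ comparators, so the weight of
  $\mathcal F$ is at most $120s$.\qed
\end{proof}

We can now prove the main result.

\begin{theorem}
  \label{thm:main}
  For every window-closed $X\subseteq\{0,1\}^n$,
  \[ s(X)=\Theta\bigl(H(X)\bigr)\qquad\text{and}\qquad
     d(X)=\Theta\bigl(\log(1+\Delta(X))\bigr), \]
  and a single network attains both bounds.
\end{theorem}
\begin{proof}
  By Theorem~\ref{thm:upper} and Lemma~\ref{lem:depth}, only $H(X)=O(s)$ remains.
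  Let $Y_h$ be the set of $h$-heavy channels. Lemma~\ref{lem:cover}, together
  with Lemma~\ref{lem:sum} for both grids, gives
  \[ \sum_hw_h|Y_h|\leq960s+400s\sum_h\frac{w_h}{q_h}=O(s). \]
  Reversing and complementing all sequences turns $X$ into a window-closed set
  $X^*$, which is sorted by the mirror image of $C$. So the same bound holds for
  the heavy channels of $X^*$.

  Suppose that $e_x(t)\geq2q_h^6$ for some $x\in X$, and let $N=(t-q_h^6,t]$.
  Then $x$ has at least $q_h^6$ ones to the left of $N$, and at least $q_h^6$
  zeros to its right. At least half of $N$ consists of $0$s, or at least half
  consists of $1$s. Accordingly, channel $t$ is $h$-heavy for $X$, or its mirror
  image is $h$-heavy for $X^*$. Therefore
  \begin{equation}
    \label{eq:levels}
    \sum_hw_h\cdot|\{t\mid e_X(t)\geq2q_h^6\}|=O(s).
  \end{equation}
  If $2q_h^6\leq e_X(t)<2q_{h+1}^6$, then $\log(1+e_X(t))\leq1+600w_h$, so these
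  cuts contribute $O(s)$ to $H(X)$ by~\eqref{eq:levels}. The cuts with
  $1\leq e_X(t)<2q_0^6$ contribute $O(1)$ each, and there are at most $2s$ of them
  by Lemma~\ref{lem:base}.\qed
\end{proof}

\section{Implications for Prefixes and Partial Information}
\label{sec:implications}

\subsection{Completing a Prefix}
A network $C$ completes a prefix $P$ to a sorting network exactly when it sorts
$\outputs(P)$. Theorems~\ref{thm:upper} and~\ref{thm:main} and
Lemma~\ref{lem:depth} therefore give the following.

\begin{corollary}
  \label{cor:prefix}
  Let $P$ be any comparator network, and let $X=\outputs(P)$. The least depth of
  a completion of $P$ is $\Theta(\log(1+\Delta(X)))$, and a completion of this
  order of depth exists with $O(H(X))$ comparators. If $X$ is window-closed, then
  every completion has $\Omega(H(X))$ comparators.
\end{corollary}

Thus the distance between unsorted values, singled out in~\cite{EndGame},
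determines the number of layers still needed up to a constant factor.

\subsection{Partial Orders}
Let $\prec$ be a partial order on the channels, numbered so that $i\prec j$
implies $i<j$. Let $X_\prec$ be the set of binary sequences with $x_i\leq x_j$
whenever $i\prec j$. This set is window-closed. By the usual zero-one argument,
a network sorts $X_\prec$ exactly when it sorts all inputs consistent with
$\prec$. Recall that $\inc(i)$ is the number of elements incomparable with $i$.

\begin{theorem}
  \label{thm:poset}
  For every partial order, the optimal size and depth of a network sorting all
  inputs consistent with it are
  \[ \Theta\Bigl(\sum_i\log\bigl(1+\inc(i)\bigr)\Bigr)\qquad\text{and}\qquad
     \Theta\Bigl(\max_i\log\bigl(1+\inc(i)\bigr)\Bigr), \]
  and a single network attains both bounds.
\end{theorem}
\begin{proof}
  Write $e$, $H$ and $\Delta$ for the parameters of $X_\prec$. The pairs that
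  occur as inversions are exactly the incomparable ones, so
  $\inc(i)\leq2\Delta$. If $i$ and $j$ are incomparable, then each channel between
  them is incomparable with one of the two, so $\Delta\leq2\max_i\inc(i)$. This
  gives the depth.

  In any $x$, channel $t$ takes part in at least $e_x(t)$ inversions. Hence
  $e(t)\leq\inc(t)$ and $H\leq\sum_i\log(1+\inc(i))$.

  For the converse, let $M\leq H$ be the number of cuts with $e(t)\geq1$. Fix
  $k\geq0$, and let $Y$ be the set of channels $i$ with $e(i)\leq k$. We show that
  \begin{equation}
    \label{eq:inc}
    \sum_{i\in Y}\inc(i)\leq(2k+1)^2M .
  \end{equation}
  If $Y$ contained an antichain $i_1<\cdots<i_{2k+2}$, then the upward closure of
  its first $k+1$ elements would give $e(i_{k+1})\geq k+1$. So by Dilworth's
  theorem $Y$ is a union of at most $2k+1$ chains.

  Let $l(i)=|\{j\mid j\preceq i\}|$ and $r(i)=n+1-|\{j\mid j\succeq i\}|$. Then
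  $l(i)\leq i\leq r(i)$, and $\inc(i)=r(i)-l(i)$ is the number of cuts $t$ with
  $l(i)\leq t<r(i)$. Fix a cut $t$ and one of the chains.

  Suppose that $i_1\prec\cdots\prec i_m$ in the chain satisfy $i_a\leq t<r(i_a)$.
  The upward closure of $i_1$ has at least $t$ zeros, and at least $m$ ones in
  $[1,t]$. It thus has at least $m$ zeros in $(t,n]$. Hence $e(t)\geq m$ and
  $e(i_m)\geq m$, so $m\leq k$. Dually, if they satisfy $l(i_a)\leq t<i_a$, then
  $e(t)\geq m$ and $e(i_1-1)\geq m$, so $m\leq k+1$. Each chain therefore counts
  the cut $t$ at most $2k+1$ times, and not at all if $e(t)=0$. This
  proves~\eqref{eq:inc}.

  It follows that
  \[ \sum_i\frac{\inc(i)}{(1+e(i))^4}
     \leq M\sum_{k\geq0}\frac{(2k+1)^2}{(k+1)^4}\leq7M. \]
  Since $\log(1+\inc(i))\leq4\log(1+e(i))+\frac32\inc(i)/(1+e(i))^4$, we obtain
  $\sum_i\log(1+\inc(i))\leq15H$. Now apply Theorem~\ref{thm:main}.\qed
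\end{proof}

In particular, both optima can be estimated within constant factors in
polynomial time from the partial order.

\subsection{Measures of Presortedness}
Call a nonempty class $\Pi$ of permutations of $[1,n]$ \emph{monotone} if it
contains every permutation whose set of inversions is contained in that of a
member of $\Pi$. Every property of the graph of inversions that is preserved by
deleting edges defines such a class, provided that it holds for the identity.

\begin{corollary}
  \label{cor:presorted}
  Let $\Pi$ be monotone. Put $e(t)=\max_{\pi\in\Pi}|\{i\leq t\mid\pi_i>t\}|$, and
  let $\Delta$ be the largest $j-i$ over all inversions of members of $\Pi$, or $0$
  if there is none. The optimal size and depth of a network sorting $\Pi$ are
  $\Theta(\sum_t\log(1+e(t)))$ and $\Theta(\log(1+\Delta))$, and a single network
  attains both bounds.
\end{corollary}
\begin{proof}
  Let $X$ consist of the binary sequences obtained from members of $\Pi$ by
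  applying a threshold. A network sorts $\Pi$ exactly when it sorts $X$, and we
  have $e_X=e$ and $\Delta(X)=\Delta$. Let $y$ be a window of a sequence obtained
  from $\pi\in\Pi$. The permutation $\pi_y$ from the proof of
  Theorem~\ref{thm:upper} has the same inversions as $y$, and these are
  inversions of $\pi$. So $\pi_y\in\Pi$ and $y\in X$. Thus $X$ is
  window-closed.\qed
\end{proof}

Table~\ref{tab:classes} lists three examples. The last row is the setting of
correction networks, where networks of optimal order are already
known~\cite{KKP,Stachowiak}. The first row shows how little networks gain from
presortedness. Inputs with at most $n$ inversions, which insertion sort handles
with $O(n)$ comparisons, still require $\Omega(n\log n)$ comparators.

\begin{table}[t]
  \caption{Optimal size and depth for some monotone classes, for $1\leq k<n$.
    In each case $e(t)=\min(c,t,n-t)$.}
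  \label{tab:classes}
  \centering
  \begin{tabular}{l|c|c|c}
    class & $c$ & size & depth\\ \hline
    at most $k$ inversions & $\lfloor\sqrt k\rfloor$
      & $\Theta(n\log(1+k))$ & $\Theta(\log(1+k))$\\
    all inversions have $j-i\leq k$ & $\lceil k/2\rceil$
      & $\Theta(n\log(1+k))$ & $\Theta(\log(1+k))$\\
    sorted after deleting $k$ values & $k$
      & $\Theta(n\log(1+k))$ & $\Theta(\log n)$
  \end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
For window-closed sets of inputs, two simple quantities determine the cost of the
end game up to constant factors. The depth depends on how far apart two unsorted
values can be, and the size depends on how many values may have to cross each
cut. Beyond constant factors, there is no trade-off between the two.

Two questions remain open. The first is to characterize the optimal size of a
completion when the outputs of the prefix are not window-closed, where we prove
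only the upper bound $O(H(X))$. The second concerns the constants. Merging two
long lists takes $(\frac12+o(1))H(X)$ comparators~\cite{MPT}, and we do not know
whether some window-closed set with a large profile is asymptotically cheaper
relative to $H(X)$. A lower bound with a good constant could be used to discard
prefixes in the search for optimal networks.

\end{document}
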